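# Sharp Decay of Heat Kernel Pagerank under Anchored Isoperimetry on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local cluster should be connected and should contain its seed, but the usual bounds on heat kernel pagerank require information about other sets as well. We determine what the connected sets containing the seed imply on their own. Suppose that an unweighted graph has bounded degree and that every finite such set $S$ has at least $c\operatorname{vol}(S)^{1-1/\delta}$ boundary edges, where $\delta>2$. We show that every entry of the heat kernel pagerank at time $t$ is $O(t^{-\beta})$, with $\beta=(\delta^2-\delta+2)/(2\delta)$, and that this is best possible for every real $\delta>2$. In dimension three the rate is $t^{-4/3}$ in place of the classical $t^{-3/2}$.

Under the same assumptions we find the optimal exponent for every $\ell_p$ norm. The classical exponent survives exactly for $p\le\delta(\delta-1)/(\delta-2)$ when $\delta\ge3$, and exactly for $p\le\delta/(\delta-2)$ when $2<\delta<3$. For finite graphs with arbitrary weights, we also bound the heat remaining on any set using only the connected sets containing the seed.

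## 1 Introduction

In many applications of clustering, one vertex of a large network is of special interest, and we want to describe the community around it. Local clustering algorithms do this by starting a diffusion at that vertex, called the seed. If the diffusion spreads slowly, some set with few boundary edges must be holding it back.

This reasoning does not say where that set lies. As an example, a small part of the diffusion may travel far from the seed and become caught in a long dangling path. The vertices of the path can then rank above the seed itself, although they tell us little about its community. It is therefore natural to admit only connected sets containing the seed. We call these sets *anchored*.

For personalized PageRank this restriction is harmless, because its degree-normalized level sets are anchored. Heat kernel pagerank does not have this property. In this paper we ask how concentrated heat kernel pagerank can remain when all anchored sets have large boundary.

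### 1.1 Previous work

*Heat kernel pagerank and local clustering.* Chung introduced heat kernel pagerank and related it to local cuts [8, 9]. Our starting point is the work of Chung and Simpson [10], who seek a cluster near a seed by bounding the heat on a set in terms of the Cheeger ratios met in a sweep. Related guarantees are known for PageRank [2] and for random walks and evolving sets [18]. The sets in a heat kernel sweep need not be anchored. We do not use any statement of [10] in our proofs.

*Isoperimetry and heat kernel bounds.* Varopoulos [22] showed that a $\delta$-dimensional isoperimetric inequality for all finite sets gives the uniform heat kernel bound $O(t^{-\delta/2})$. Lovász and Kannan [14] and Morris and Peres [16] treat general profiles. Fountoulakis and Reed [13] bound mixing times using only connected sets.

*Anchored isoperimetry.* Anchored inequalities were introduced by Thomassen [21] and by Benjamini, Lyons and Schramm [6]. Unlike uniform inequalities, they survive supercritical percolation on transitive graphs [12]. Thomassen proved that anchored dimension greater than two implies transience. The connectedness of the level sets of the Green function was later used to bound resistances [5, 15] and exit times [11].

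Virág [23] proved that a linear anchored inequality on a bounded-degree graph bounds every transition probability from the seed by $\exp(-\Omega(t^{1/3}))$, and that the exponent $1/3$ is sharp. Our main result is the polynomial counterpart of this theorem. Pete [19] asked whether anchored dimension $\delta$ gives $O(t^{-\delta/2})$ for one particular entry, the return probability. The anchored Nash inequalities of [17, 3] have a different hypothesis, namely averaged bounds on conductances over a regular ambient geometry. Anomalous decay caused by traps also occurs among random conductances [7].

### 1.2 Our contributions

Let $G$ be unweighted with bounded degree, and suppose that its anchored sets satisfy a $\delta$-dimensional isoperimetric inequality with $\delta>2$. For $1\le p\le\infty$ put

$$\beta=\frac{\delta^2-\delta+2}{2\delta},\qquad \mu=\min\Big\{1,\frac{\delta-1}{2}\Big\},$$

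$$\gamma_1=\frac\delta2\Big(1-\frac1p\Big),\quad \gamma_2=\beta-\frac1{2p},\quad \gamma_3=1+\mu(\gamma_1-1),\quad \gamma=\min\{\gamma_1,\gamma_2,\gamma_3\}.\tag{1}$$

We prove that $\gamma$ is the optimal decay exponent for the $\ell_p$ norm of heat kernel pagerank. Here $\gamma_1$ is the classical exponent. The exponent $\gamma_2$ comes from a single long trap. The exponent $\gamma_3$, which differs from $\gamma_1$ only below dimension three, comes from many shorter traps. For $p=\infty$ we have $\gamma=\beta$, and Table 1 compares this case with earlier bounds.

| Result | Sets that are assumed to expand | Largest entry at time $t$ |
|---|---|---|
| [22] | all finite sets, dimension $\delta$ | $O(t^{-\delta/2})$ |
| [23] | anchored sets, linear inequality | $\exp(-\Omega(t^{1/3}))$ |
| This work | anchored sets, dimension $\delta>2$ | $O(t^{-\beta})$, sharp |

*Table 1. Pointwise bounds on infinite graphs of bounded degree.*

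The contributions are as follows.

1. Under the assumptions above, the $\ell_p$ norm is $O(t^{-\gamma})$, with an extra logarithmic factor when $\delta<3$ and $p=\delta/(\delta-2)$ (Theorem 3). The case $p=2$ answers Pete's question for $\delta>2$.
2. For every real $\delta>2$, a single graph shows that $\gamma$ is optimal for all $p$ (Theorem 4). The largest $p$ with $\gamma=\gamma_1$ jumps from $3$ to $6$ as $\delta$ increases to $3$.
3. Under the same assumptions, we derive an isoperimetric inequality for sets that may be disconnected and far from the seed (Theorem 2). This is the main step.
4. For finite weighted graphs, with no assumption on degrees or dimension, heat leaves every small set within the Lovász–Kannan time of the anchored sets (Theorem 1).

### 1.3 Organization

Section 2 gives definitions and facts about level sets. Section 3 compares heat kernel pagerank with PageRank. Section 4 proves the isoperimetric inequality, and Section 5 uses it to obtain the upper bounds. Section 6 constructs the extremal graph.

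## 2 Preliminaries

Let $G=(V,E)$ be a connected, locally finite, undirected graph with at least two vertices. It may be infinite, and it is unweighted except in Section 3. We write $d_v$ for the degree of $v$, $\operatorname{vol}(S)=\sum_{v\in S}d_v$, and $\partial S$ for the set of edges with exactly one end in $S$. We put $\Phi(S)=|\partial S|/\operatorname{vol}(S)$, which is the Cheeger ratio when $\operatorname{vol}(S)\le\operatorname{vol}(G)/2$. Indicator functions are denoted by $\chi$.

Norms and inner products are weighted by degree, so $\|f\|_p^p=\sum_v d_v|f(v)|^p$. For an edge $e=xy$ let $|\nabla f|(e)=|f(x)-f(y)|$. The energy of $f$ is $\mathcal E(f)=\sum_e|\nabla f|(e)^2$, and $\mathcal E(\cdot,\cdot)$ is the associated bilinear form.

### 2.1 An anchored isoperimetric inequality

Fix a seed $u$. A set is *anchored* if it is finite, connected and contains $u$. Our hypothesis is

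$$|\partial S|\ge c\operatorname{vol}(S)^{1-1/\delta}\quad\text{for every anchored $S$ with }\operatorname{vol}(S)\le\varsigma.\tag{2}$$

Here $c>0$ and $\delta>2$, and $\varsigma=\infty$ is allowed. Note that (2) forces $\operatorname{vol}(G)\ge\varsigma$.

We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on $c$, $\delta$, a degree bound $D$, and the parameters $p,\eta$ when they are present. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

### 2.2 Heat kernel pagerank and PageRank

Let $P$ be the transition matrix of the random walk, $\Delta=I-P$, and $H_t=e^{-t\Delta}$. The heat kernel pagerank with seed $u$ is

$$\rho_{t,u}=e^{-t}\sum_{k\ge0}\frac{t^k}{k!}\chi_uP^k .$$

We work with the density $h_t(v)=\rho_{t,u}(v)/d_v$. The operator $H_t$ is self-adjoint, preserves positivity, and contracts every $\ell_p$ norm. We have $h_{t+s}=H_sh_t$, $\|h_t\|_1=1$ and $h_{2t}(u)=\|h_t\|_2^2$.

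For a parameter $T>0$, define

$$g=\int_0^\infty e^{-\tau/T}h_\tau\,d\tau,\qquad g_s=e^{-s/T}H_sg=\int_s^\infty e^{-\tau/T}h_\tau\,d\tau .$$

The vector $d_vg(v)/T$ is the personalized PageRank of $u$ with jumping constant $1/(T+1)$. Moreover,

$$(\Delta+1/T)g=\chi_u/d_u,\qquad \|g\|_1=T,\qquad 0<g_s\le g.\tag{3}$$

### 2.3 Level sets

**Definition 1.** A function $f\ge0$ is a *potential at $x$* if $\{f>s\}$ is finite for all $s>0$, and $d_v\Delta f(v)\le\chi_x(v)$ whenever $f(v)>0$.

By (3), $g$ is a potential at $u$. The next two lemmas use the level set method of [5, 11, 15].

**Lemma 1.** *Let $f$ be a potential at $x$. Let $0\le\theta<\theta'$, let $\tilde f=\min\{\max\{f,\theta\},\theta'\}$, and let $E'$ be a set of at most $w$ edges.*

*(a) Each nonempty level set $K=\{f>s\}$, $s>0$, is connected and contains $x$. Also $\sum_{\partial K}|\nabla f|\le1$.*

*(b) $\sum_{E'}|\nabla\tilde f|\le\sqrt{w(\theta'-\theta)}$.*

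*(c) If each cut $\partial\{f>s\}$ with $\theta<s<\theta'$ has at least $k>0$ edges in $E'$, then $\theta'-\theta\le w/k^2$ and $\sum_{E'}|\nabla\tilde f|\le w/k$.*

*Proof.* For a component $K'$ of $K$,
$$\sum_{\partial K'}|\nabla f|=\sum_{v\in K'}d_v\Delta f(v)\le\chi_{K'}(x).$$
The left side is positive unless $K'=V$. This gives (a). Next,
$$\mathcal E(\tilde f)\le\sum_e|\nabla\tilde f||\nabla f|=\int_\theta^{\theta'}\sum_{\partial\{f>s\}}|\nabla f|\,ds\le\theta'-\theta,$$
so (b) follows from Cauchy–Schwarz. In (c) we also have $k(\theta'-\theta)\le\sum_{E'}|\nabla\tilde f|$, and we combine this with (b). ∎

Put $U_r=\{g>r^{2-\delta}\}$ and $\Lambda=U_{\sqrt T}$. The set $U_r$ plays the role of a ball of radius $r$ about the seed.

**Lemma 2.** *Assume (2), and let $1\le T\le\varsigma^{2/\delta}$. Then $\operatorname{vol}(\Lambda)\le\varsigma$, and $\operatorname{vol}(U_r)\lesssim r^\delta$ for all $r>0$. In particular, $U_r\ne\emptyset$ implies $r\gtrsim1$, so $g\lesssim1$.*

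*Proof.* For $r\ge\sqrt T$, Markov's inequality gives $\operatorname{vol}(U_r)\le Tr^{\delta-2}\le r^\delta$. This also bounds $\operatorname{vol}(\Lambda)$.

For $r\le\sqrt T$, apply Lemma 1(c) between the levels $r^{2-\delta}$ and $(r/2)^{2-\delta}$, taking for $E'$ the edges meeting $U_r$. By (2),
$$r^{2-\delta}\operatorname{vol}(U_{r/2})^{2-2/\delta}\lesssim\operatorname{vol}(U_r).$$
Thus $z(r)=\operatorname{vol}(U_r)/r^\delta$ satisfies $z(r/2)^{2-2/\delta}\le Cz(r)$. Induction gives $z\le\max\{1,C^{\delta/(\delta-2)}\}$ at the radii $2^{-j}\sqrt T$. The other radii follow by monotonicity of $U_r$. ∎

## 3 Comparing Heat Kernel Pagerank with PageRank

In this section edges may have positive weights, and degrees and edge sets are counted by weight. We assume only that $\inf_v d_v>0$, which is automatic in a finite graph. Lemma 1 holds with the same proof.

**Theorem 1.** *Let $W>0$. For $j\in\mathbb Z$, let $\phi_j$ be the infimum of $\Phi(K)$ over anchored sets $K$ with $2^j\le\operatorname{vol}(K)<2^{j+1}$ and $\operatorname{vol}(K)\le W$, or $\infty$ if there are none. There is an absolute constant $C$ such that for every $t>0$ and every finite set $S$,*
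$$\rho_{t,u}(S)\le\frac Ct\sum_j\phi_j^{-2}+C\sqrt{\frac{\operatorname{vol}(S)}W}.$$

To prove this we must pass from an average over time to a single time. For mixing times such a passage goes back to Aldous [1], and maximal inequalities are used for a related purpose in [4]. We use Stein's maximal theorem [20, Chapter III]: for $1<p<\infty$, the function $f^*=\sup_{s\ge0}|H_sf|$ satisfies $\|f^*\|_p\le C_p\|f\|_p$, where $C_p$ depends only on $p$.

**Lemma 3.** *For finitely supported $f\ge0$, we have $\langle h_{2T},f\rangle\le e^2T^{-1}\langle g_T,f^*\rangle$. Consequently $\|h_{2T}\|_p\lesssim T^{-1}\|g_T\|_p$ for $1<p<\infty$.*

*Proof.* For $T\le s\le2T$,
$$\langle h_{2T},f\rangle=\langle h_s,H_{2T-s}f\rangle\le e^2\langle e^{-s/T}h_s,f^*\rangle .$$
Average over $s$. The second statement follows from Hölder's inequality and the maximal theorem for the dual exponent. ∎

*Proof (Theorem 1).* Take $T=t/2$, $\theta=T/W$ and $f=\chi_S$, so that $f^*\le1$. Write $g=(g-\theta)_++\min\{g,\theta\}$. The second summand has squared $\ell_2$ norm at most $\theta T$. Lemma 3 therefore gives
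$$\rho_{t,u}(S)\le\frac{e^2}T\int_\theta^\infty\operatorname{vol}\{g>s\}\,ds+e^2C_2\sqrt{\operatorname{vol}(S)/W}.$$
The nonempty level sets in the integral are anchored and have volume at most $W$. By Lemma 1(c), the interval of levels on which the volume lies in $[2^j,2^{j+1})$ has length at most $2^{j+1}/(2^j\phi_j)^2$. So the integral is at most $4\sum_j\phi_j^{-2}$. ∎

*Remark 1.* The proof uses only level sets of $g$. Hence, for any seed with $\rho_{t,u}(S)\ge1/2$, a sweep over its exact PageRank vector meets an anchored set $K$ with $\operatorname{vol}(K)=O(\operatorname{vol}(S))$ and $\Phi(K)^2=O\big(t^{-1}\log(2+\operatorname{vol}(S)/d_u)\big)$.

*Remark 2.* With arbitrary weights, $1/t$ cannot be replaced by a higher power. Let $t\ge1$. Attach to the root $u$ of an infinite binary tree an edge $uv$ of weight $1/t$, followed by an edge $vv'$ of weight $1$. All anchored sets have $\Phi$ bounded below by an absolute constant. Yet the walk enters $\{v,v'\}$ within unit time with probability of order $1/t$, and then stays there until time $t$ with probability at least $1/e$.

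## 4 An Isoperimetric Inequality Away from the Seed

Throughout this section $G$ is unweighted with degrees at most $D$, (2) holds, and $1\le T\le\varsigma^{2/\delta}$.

**Theorem 2.** *Let $r\le\sqrt T/2$ and $0<\eta\le1/2$. Let $K\subseteq\Lambda$ be a set each of whose components meets $U_r$, and put $B=|\partial K|$. Then*
$$\operatorname{vol}(K)\lesssim B^{\frac\delta{\delta-1}}+r^{\frac\delta{\delta-1}}B^{1-\frac1\delta}+r^{\delta\eta}\big(r^{\frac2{\delta-1}}B\big)^{1-\eta}.$$

The plan is to join the components of $K$ to one another and to the seed while adding few boundary edges. We then apply (2) to suitable parts of the resulting network.

### 4.1 The price of a connection

We may assume $U_r\neq\emptyset$. For $x\in U_r$, let $b(x)$ be the least boundary size of an anchored subset of $\Lambda$ containing $x$. Put
$$b=\max\Big\{r,\max_{x\in U_r}b(x)\Big\}\ge1,\qquad M=(4b/c)^{\delta/(\delta-1)},\qquad a=M/b\asymp b^{1/(\delta-1)}.$$
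We will show in Lemma 7 that $b\asymp r$. Until then, no implied constant depends on $b$.

Let $X\subseteq\Lambda$ be connected and meet $U_r$ at $x$. Applying (2) to the union of $X$ with a set attaining $b(x)$ gives

$$|\partial X|\ge c\operatorname{vol}(X)^{1-1/\delta}-b.\tag{4}$$

In particular, for such $X$,

$$\operatorname{vol}(X)>M\quad\Longrightarrow\quad|\partial X|\ge\tfrac34c\operatorname{vol}(X)^{1-1/\delta}>3b.\tag{5}$$

We use a variant of Virág's isolated cores [23]. Put $\iota(X)=\operatorname{vol}(X)/(4a)-|\partial X|$. Call a finite set $Q$ a *core* if $\iota(Q)\ge\iota(Q')$ for all $Q'\subseteq Q$. Since $\iota$ is additive over components, the components of a core are cores. Since $\iota$ is supermodular, $\iota(X\cup Q)\ge\iota(X)$ for every core $Q$. For an arbitrary finite set $Q$ we have $\iota(X\cup Q)\ge\iota(X)-|\partial Q|$.

**Definition 2.** A *piece* is a nonempty connected subset of $\Lambda$. Its *price* is zero if it is a core of volume at most $M$, and is its boundary size otherwise. A *chain* is a sequence of pieces in which consecutive pieces intersect, and its price is the sum of their prices. For distinct $x,y\in\Lambda$, let $\sigma(x,y)$ be the least price of a chain whose first piece contains $x$ and whose last piece contains $y$. Let $\sigma(x,x)=0$.

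Then $\sigma$ is a pseudometric on $\Lambda$, and $\sigma\le2D$ on adjacent vertices.

**Lemma 4.** *Suppose that a chain has price $\pi\le2b$ and that its first piece meets $U_r$. Then its union has volume at most $M$ and boundary size at most $\pi+b/4$.*

*Proof.* Let $X_i$ be the union of the first $i$ pieces, and let $\pi_i$ be their price. The properties of $\iota$ give
$$|\partial X_i|\le\pi_i+\operatorname{vol}(X_i)/(4a).$$
Suppose that $i$ is the first index with $\operatorname{vol}(X_i)>M$. If the $i$th piece is a core of volume at most $M$, then $\operatorname{vol}(X_i)\le2M$, so $|\partial X_i|\le2b+b/2$. Otherwise $|\partial X_i|\le|\partial X_{i-1}|+\pi_i-\pi_{i-1}\le2b+b/4$. Both contradict (5). So the volume is at most $M$, and the displayed inequality bounds the boundary. ∎

Next we show that a random walk leaves a small set at a point that is cheap to reach. Write
$$\lambda(w)=w^{1/\delta}+a^{1-2\eta}w^\eta .$$

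**Lemma 5.** *Let $x\in U_r$ and $x\in\Omega\subseteq\Lambda$, and put $w=\operatorname{vol}(\Omega)$. Let $Y^-$ be the position of a random walk from $x$ just before it first leaves $\Omega$. Then $\mathbb E\,\sigma(x,Y^-)\lesssim\lambda(w)$.*

*Proof.* Let $d_vf(v)$ be the expected number of visits to $v$ before the walk leaves $\Omega$. Then $f$ vanishes off $\Omega$, and $d_v\Delta f(v)=\chi_x(v)$ on $\Omega$. So $f$ is a potential at $x$.

Send a current $|\nabla f|$ along each edge in the direction of decreasing $f$. This is an acyclic unit flow from $x$ to $V\setminus\Omega$. Hence there is a random descending path $\omega$ from $x$ that uses each edge with probability equal to its current. The current on an edge leaving $\Omega$ from $v$ is $f(v)$, which is also the probability that the walk exits by that edge. So the last vertex of $\omega$ in $\Omega$ has the law of $Y^-$, and we may estimate the price along $\omega$.

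*The beginning of the path.* Put $k=a^{1-2\eta}w^\eta$. Let $s_0$ be the least $s\ge0$ with $|\partial\{f>s\}|\le k$, and let $K_0=\{f>s_0\}$. This set is empty or is a piece containing $x$ of price at most $k$. Lemma 1(c) gives $s_0\le w/k^2$.

*The free part of the path.* Let $K_1$ be the largest level set of $f$ with volume at most $M$, possibly empty. Let $Q$ maximize $\iota$ among the subsets of $K_1$. Then $Q$ is a core, $|\partial Q|\le b/4$, and $\sigma$ vanishes on the edges inside $Q$. Put $O=\{f>0\}\setminus Q$.

For any level set $X$, we claim that the number of edges from $X\cap O$ to $V\setminus X$ is at least

$$\min\Big\{\frac{\operatorname{vol}(X\cap O)}{4a},\ \frac c2\operatorname{vol}(X\cap O)^{1-1/\delta}\Big\}.\tag{6}$$

If $X\subseteq K_1$, then $\iota(Q\cup X)\le\iota(Q)$. So the first term is at most $|\partial(Q\cup X)|-|\partial Q|$, which is at most the number of edges in question. Otherwise $X\supseteq Q$ and $\operatorname{vol}(X)>M$. We then use (5) and discard the at most $b/4$ edges of $\partial Q$. This proves the claim.

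*The remaining vertices.* Let $\nu$ be the number of vertices of $\omega$ in $O\setminus K_0$. Then
$$\mathbb E\,\sigma(x,Y^-)\le k+2D(1+2\,\mathbb E\nu),$$
and $\mathbb E\nu$ is the sum of the outgoing currents at the vertices of $O\setminus K_0$.

Let $O_j$ consist of those $v\in O\setminus K_0$ for which $\operatorname{vol}(O\cap\{f\ge f(v)\})$ lies in $[2^j,2^{j+1})$. Let $\theta\le\theta'\le s_0$ be the least and greatest values of $f$ on a nonempty $O_j$. By Lemma 1(a), the current from $O_j$ to $\{f<\theta\}$ is at most $1$.

The remaining outgoing current is at most $\sum_{E'}|\nabla\tilde f|$, where $E'$ consists of the fewer than $2^{j+1}$ edges meeting $O\cap\{f\ge\theta\}$. For $\theta<s<\theta'$ we have $\operatorname{vol}(O\cap\{f>s\})\ge2^j$. So (6) and Lemma 1(c) bound this sum by $C\max\{a,2^{j/\delta}\}$, while Lemma 1(b) bounds it by $\sqrt{2^{j+1}w}/k$.

Take $\epsilon=\eta/(1-\eta)\le1$, and use $\min\{a,y\}\le a^{1-\epsilon}y^\epsilon$. Then
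$$\mathbb E\nu\lesssim\sum_{1\le2^j\le w}\Big(2^{j/\delta}+\min\Big\{a,\frac{\sqrt{2^jw}}k\Big\}\Big)\lesssim w^{1/\delta}+a^{1-\epsilon}(w/k)^\epsilon=w^{1/\delta}+k.\qquad∎$$

### 4.2 Connecting many vertices to the seed

Any $N$ points of a Euclidean ball of radius $r$ in dimension $\delta$ have a spanning tree of length $O(rN^{1-1/\delta})$. The classical proof repeatedly joins a closest pair. We follow it, using Lemma 5 to obtain the packing estimate in the manner of a growth lemma for subharmonic functions.

**Lemma 6.** *Any $N$ vertices of $U_r$, together with $u$, lie on a tree in the space $(U_r,\sigma)$ of total length $\lesssim N\lambda(r^\delta/N)$.*

*Proof.* Let $s\le r$, and consider $n\ge1$ distinct vertices of $U_s\setminus U_{s/2}$, none equal to $u$. Put $\ell=C_0\lambda(s^\delta/n)$ for a large constant $C_0$. Since $n\lesssim s^\delta$, we may assume $\ell\ge4D$. We claim that one of these vertices is within $\sigma$-distance $2\ell$ of another one, or of $U_{s/2}\cup\{u\}$.

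Suppose not. Then the $n$ sets $\{v\in U_{2s}:\sigma(x,v)\le\ell\}$ centered at these vertices are disjoint and avoid $U_{s/2}\cup\{u\}$. By Lemma 2, one of them, say $\Omega$ with center $x$, has volume $\lesssim s^\delta/n$. Let $Y$ be the first vertex outside $\Omega$ on a random walk from $x$.

By (3), $Pg=(1+1/T)g\ge g$ on $\Omega$. Hence
$$s^{2-\delta}<g(x)\le\mathbb E\,g(Y).$$
The same identity gives $g(Y)\le2Dg(Y^-)\le2D(s/2)^{2-\delta}$. If $Y\notin U_{2s}$, then $g(Y)\le(2s)^{2-\delta}$. Therefore
$$\mathbb P(Y\in U_{2s})\ge\frac{1-2^{2-\delta}}{2^{\delta-1}D}.$$
On this event $\sigma(x,Y^-)\ge\ell-2D\ge\ell/2$. For large $C_0$ this contradicts Lemma 5, and the claim follows.

Now call the given vertices other than $u$ *active*, and treat $s=r,r/2,r/4,\dots$ in turn. While $U_s\setminus U_{s/2}$ contains active vertices, apply the claim to them. Join the vertex it provides to its partner, make that vertex inactive, and make the partner active unless it is $u$.

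There are never more than $N$ active vertices, and each step removes one from the current layer. So the layer costs
$$\lesssim\sum_{n\le N}\lambda(s^\delta/n)\lesssim N\lambda(s^\delta/N).$$
These bounds decrease geometrically with $s$. Eventually $U_s$ is empty, and then every given vertex has been joined to $u$. ∎

**Lemma 7.** *We have $b\asymp r$. Hence $a\asymp r^{1/(\delta-1)}$ and $M\asymp r^{\delta/(\delta-1)}$.*

*Proof.* Since $r\gtrsim1$, we may assume $b>\max\{r,D\}$. Then $b=b(x)$ for some $x\neq u$. If $\sigma(x,u)\le b/2$, Lemma 4 would give $b(x)\le3b/4$. So Lemma 6 with $N=1$ yields
$$b\lesssim r+a^{1-2\eta}r^{\delta\eta}\lesssim r+b^{1/(\delta-1)+\delta\eta}.$$
The number $b$ does not depend on $\eta$. Since $\delta>2$, we may choose $\eta$ here so that the last exponent is less than one. Then $b\lesssim r+1\lesssim r$. ∎

*Proof (Theorem 2).* By (4), a component $X$ with $|\partial X|>b$ has volume $\lesssim|\partial X|^{\delta/(\delta-1)}$. These components contribute $\lesssim B^{\delta/(\delta-1)}$ in total.

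Let $X_1,\dots,X_N$ be the other components. Each has a boundary edge, so $N\le B$. Choose $x_i\in X_i\cap U_r$. Numbering these vertices along a depth-first traversal of the tree in Lemma 6 gives
$$\sum_{i<N}\sigma(x_i,x_{i+1})\lesssim N\lambda(r^\delta/N)\le B\lambda(r^\delta/B).$$

Put $\tau_i=\sum_{j<i}\big(|\partial X_j|+\sigma(x_j,x_{j+1})\big)$, and group the indices by the value of $\lfloor\tau_i/b\rfloor$. The components in one group, with cheapest chains inserted between them, form a chain of price at most $2b$. By Lemma 4 their total volume is at most $M$. Hence
$$\sum_i\operatorname{vol}(X_i)\le M(1+\tau_N/b)\lesssim M+aB+aB\lambda(r^\delta/B).$$
By Lemma 7, the last term gives the second and third terms of the theorem, and the second term absorbs $M$. Finally, $aB\le M$ if $B\le b$, and $aB\lesssim B^{\delta/(\delta-1)}$ otherwise. ∎

## 5 Bounding Heat Kernel Pagerank

We can now state the main result. Recall the exponent $\gamma$ from (1).

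**Theorem 3.** *Let $G$ be unweighted with degrees at most $D$, and assume (2) with $\delta>2$. For $1\le p\le\infty$ and $1\le t\le\varsigma^{2/\delta}$,*
$$\|h_t\|_p\lesssim t^{-\gamma},$$
*except that the right side is multiplied by $(\log2t)^{1/p}$ when $\delta<3$ and $p=\delta/(\delta-2)$. In particular,*
$$\max_v\rho_{t,u}(v)\lesssim t^{-(\delta^2-\delta+2)/(2\delta)}\qquad\text{and}\qquad\rho_{t,u}(u)\lesssim t^{-\delta/2}.$$

We will apply Nash's method to $g_s$ in place of $h_s$. Since $g_s\le g$, we need a Nash inequality only for functions lying below $g$.

**Lemma 8.** *Under the assumptions of Section 4, let $\delta/(\delta-2)<p<\infty$ and put $m=2p(\gamma-1)$. Then $m>0$, and for $0\le f\le g$ and $0<R\le\sqrt T/2$,*
$$\|f\|_p^p\le CR^2\,\mathcal E(f^{p/2})+CR^{-m},$$
*where $C$ depends only on $c,\delta,D,p$.*

*Proof.* Put $q=p(\delta-2)>\delta$. From (1),
$$m=\min\{q(\delta-1)/\delta-1,\ \mu(q-\delta)\}>0.$$
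Summing Lemma 2 over dyadic radii gives

$$\big\|\min\{g,R^{2-\delta}\}\big\|_p^p\lesssim R^{\delta-q}\tag{7}$$

for every $R>0$. Since $g\lesssim1$, it follows that $\|g\|_p\lesssim1$. This settles the case $R<1$, so let $R\ge1$.

*Removing the traps.* Let $\kappa\le1$ be a small positive constant, and let $A$ maximize $\kappa\operatorname{vol}(A)/R-|\partial A|$ among the subsets of $U_R$. By maximality, each $X\subseteq U_R\setminus A$ sends at least $\kappa\operatorname{vol}(X)/R$ edges to $V\setminus(X\cup A)$.

The function $F=(f^{p/2}-R^{-q/2})_+$ is supported in $U_R$. Apply the preceding inequality to the sets $\{F^2>s\}\setminus A$ and integrate over $s$. This gives
$$\frac\kappa R\sum_{v\notin A}d_vF(v)^2\le\sum_{\substack{xy\in E\\x,y\notin A}}|F(x)^2-F(y)^2|\le\Big(2\mathcal E(F)\sum_{v\notin A}d_vF(v)^2\Big)^{1/2}.$$
Now $\mathcal E(F)\le\mathcal E(f^{p/2})$ and $f^p\le2F^2+2\min\{g,R^{2-\delta}\}^p$. By (7),
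$$\|f\|_p^p\lesssim(R/\kappa)^2\mathcal E(f^{p/2})+R^{-m}+\|g\chi_A\|_p^p .$$
It remains to show that $\|g\chi_A\|_p^p\lesssim R^{-m}$.

*The volume of the traps.* Put $r_1=R^{1-1/\delta}$ and $r_2=R^\mu$, so that $r_1\le r_2\le R$. Every component $X$ of $A$ satisfies $1\le|\partial X|\le\kappa\operatorname{vol}(X)/R$ and $\operatorname{vol}(X)\lesssim R^\delta$. For small $\kappa$ this gives
$$\operatorname{vol}(X)\ge R\qquad\text{and}\qquad|\partial X|\le\tfrac c2\operatorname{vol}(X)^{1-1/\delta}.$$
If $X$ meets $U_r$ with $r\le R$, then (4) and Lemma 7 show that $r\gtrsim r_1$.

Let $Z_r$ be the total volume of the components of $A$ that meet $U_r$. Apply Theorem 2 to their union, which has $B\le\kappa Z_r/R$. Since $Z_r\lesssim R^\delta$, the first term of that theorem, with its constant, is at most $Z_r/2$ for small $\kappa$. Solving for $Z_r$ gives

$$Z_r\lesssim R\Big(\frac r{r_1}\Big)^{\delta^2/(\delta-1)}+r^\delta\Big(\frac r{r_2}\Big)^{k},\qquad k=\frac{2(1-\eta)}{\eta(\delta-1)}.\tag{8}$$

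We fix $\eta$ so small that $k>q-\delta$, and then fix $\kappa$.

*Summing over scales.* With $r$ ranging over $R,R/2,R/4,\dots$, we have
$$\|g\chi_A\|_p^p\lesssim\sum_{r\gtrsim r_1}r^{-q}\operatorname{vol}(A\cap U_r).$$
By Lemma 2, the terms with $r>r_2$ contribute $\lesssim r_2^{\delta-q}$. For $r\le r_2$ we use (8). Its second term again contributes $\lesssim r_2^{\delta-q}$.

Its first term gives a geometric series with $O(\log2R)$ terms. The end terms are of order at most $Rr_1^{-q}$ and $r_2^{\delta-q}R^{-\epsilon}$, where
$$\epsilon=\delta-1-\frac{\mu\delta}{\delta-1}\ge\frac\delta2-1>0.$$
If the ratio of the series is not one, its sum is bounded by a constant times its end terms. If the ratio is one, the factor $R^{-\epsilon}$ absorbs the number of terms. Altogether,
$$\|g\chi_A\|_p^p\lesssim Rr_1^{-q}+r_2^{\delta-q}\lesssim R^{-m}.\qquad∎$$

*Proof (Theorem 3).* Since $\|h_t\|_p\le1$, the cases $p=1$ and $t\le4$ are immediate. Let $t>4$, $T=t/2$ and $q=p(\delta-2)$.

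*The case $\delta/(\delta-2)<p<\infty$.* Put $y(s)=\|g_s\|_p^p$. We use the elementary inequality
$$(\xi-\zeta)(\xi^{p-1}-\zeta^{p-1})\ge\frac{4(p-1)}{p^2}(\xi^{p/2}-\zeta^{p/2})^2\qquad(\xi,\zeta\ge0).$$
Since $\partial_sg_s=-(\Delta+1/T)g_s$, it gives $-y'\ge p\,\mathcal E(g_s,g_s^{p-1})\gtrsim\mathcal E(g_s^{p/2})$.

Define $R(s)$ by $y(s)=2CR(s)^{-m}$, with $C$ from Lemma 8. This function is nondecreasing. As long as $R(s)\le\sqrt T/2$, the lemma gives $y\lesssim-R^2y'$, and hence
$$(R^2)'=-\frac2m\cdot\frac{R^2y'}{y}\gtrsim1.$$
Therefore $R(T)\gtrsim\sqrt T$, that is, $y(T)\lesssim T^{-m/2}$. Lemma 3 now gives $\|h_t\|_p\lesssim T^{-1-m/(2p)}=T^{-\gamma}$.

*The case $1<p\le\delta/(\delta-2)$.* Here $\gamma=\gamma_1$. By (3), the vertices outside $\Lambda$ contribute at most $T^{(\delta-q)/2}$ to $\|g\|_p^p$. By Lemma 2, the vertices inside contribute $\lesssim\sum r^{\delta-q}$, summed over dyadic $r$ with $1\lesssim r\le\sqrt T$. Lemma 3 gives the stated bound, with the factor $(\log2t)^{1/p}$ if $q=\delta$. When $\delta\ge3$ we remove this factor by interpolating between $p=1$ and $p=\delta(\delta-1)/(\delta-2)$, where still $\gamma=\gamma_1$.

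*The case $p=\infty$.* Let $k_s$ be the heat kernel density with an arbitrary seed $x$. We first recall why $\|k_s\|_\infty\le5s^{-1/2}$ for $s\le t$.

The set $\{k_{2s}>s^{-1/2}\}$ has volume less than $\sqrt s\le\operatorname{vol}(G)$. So each of its vertices is joined to its complement by a path of at most $\sqrt s$ edges. The spectral theorem gives $\mathcal E(k_{2s})\le\|k_s\|_2^2/s\le\|k_s\|_\infty/s$. By Cauchy–Schwarz along the path, $z(s)=\sqrt s\,\|k_s\|_\infty$ satisfies $z(2s)\le\sqrt2\,(1+\sqrt{z(s)})$. Since $z\le1$ on $(0,1]$, it follows that $z\le5$.

Now fix a finite $p$ so large that $\gamma=\gamma_2$. This is possible because $(\delta-1)/\delta<\mu$. By Hölder's inequality and $\|k_T\|_1=1$,
$$h_t(x)=\langle h_T,k_T\rangle\le\|h_T\|_p\,\|k_T\|_\infty^{1/p}\lesssim T^{-\beta}.$$

Finally, $\gamma=\delta/4$ at $p=2$ for every $\delta>2$. So $h_t(u)=\|h_{t/2}\|_2^2\lesssim t^{-\delta/2}$. ∎

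*Remark 3.* The sequence $P^{2n}(u,u)$ is nonincreasing and dominates $P^{2n+1}(u,u)$. It follows that $P^{2n}(u,u)\lesssim\rho_{n,u}(u)$, so the return bound also holds in the discrete time of Pete's question.

## 6 A Graph Attaining the Bounds

**Theorem 4.** *For every real $\delta>2$ there is an infinite unweighted graph of bounded degree, with a seed satisfying (2) for some $c>0$ and $\varsigma=\infty$, such that $\|h_t\|_p\gtrsim t^{-\gamma}$ for all $1\le p\le\infty$ and all $t\ge1$.*

As in Virág's example [23], the traps are pendant paths. We attach them to a graph that is $\delta$-dimensional at large scales and two-dimensional at small scales.

### 6.1 The base graph

For $i\ge1$ take a level of $m_i=\lceil i^{\delta-1}\rceil$ vertices $(i,1),\dots,(i,m_i)$. Place an expander on each level, with uniform bounds on degree and expansion, and join $(i,j)$ to $(i+1,j)$ for $j\le m_i$. Replace each edge within level $i$, or from level $i$ to level $i+1$, by a path of length $\lceil i^{1/(\delta-2)}\rceil$, which we call a *link*. Let $J$ be the resulting graph, with root $o=(1,1)$.

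For $i\ge2$, level $i$ lies at distance $\asymp i^{(\delta-1)/(\delta-2)}$ from $o$. So the ball of radius $n$ about $o$ has $\lesssim n^{\delta-1}$ vertices, and links at distance $n$ have length $\asymp n^{1/(\delta-1)}$. Let $G_0$ be the Cartesian product $J\times\mathbb Z$, with seed $u=(o,0)$. Its ball of radius $n$ about $u$ has $\lesssim n^\delta$ vertices.

**Lemma 9.** *An anchored set $S$ of $G_0$ with $|\partial S|=B$ lies within distance $2B$ of $u$, and $|S|\lesssim B^{\delta/(\delta-1)}$.*

*Proof.* Every copy of $J$ or of $\mathbb Z$ that meets $S$ contains an edge of $\partial S$. So both projections of $S$ are connected sets of at most $B$ vertices, which gives the first statement.

Let $X\subseteq J$ be a section of $S$. Let $i$ be the last level in which $X$ contains more than half of the vertices, or $0$ if there is none. Disjoint rays from that level give $i^{\delta-1}\le2|\partial_JX|$. So the links with both ends in the first $i$ levels have total length $\lesssim|\partial_JX|^{(\delta-1)/(\delta-2)}$.

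By expansion, $X$ contains $\lesssim|\partial_JX|$ vertices of later levels. Every other link meeting $X$ either ends at one of these vertices or contains an edge of $\partial_JX$. Hence
$$|X|\lesssim|\partial_JX|^{(\delta-1)/(\delta-2)}+B^{1/(\delta-1)}|\partial_JX|.$$
Since $|X|\le B$, we get $|X|\lesssim B^{1/(\delta-1)}|\partial_JX|$ whichever term is larger. Now sum over the sections. ∎

Let $\Gamma=\int_0^\infty h_s\,ds$ be the Green function of $G_0$. Letting $T\to\infty$ in (3) and Lemma 2, we see that $\Gamma$ is a potential at $u$, with $\Delta\Gamma=\chi_u/d_u$ and $\operatorname{vol}\{\Gamma>r^{2-\delta}\}\lesssim r^\delta$.

Let $A_n$ be the set of vertices of $G_0$ at distance between $n$ and $2n$ from $u$. Put $\psi_n=\min\{1,(2-\operatorname{dist}(u,\cdot)/n)_+\}$. When pendant paths are attached, we extend $\psi_n$ to be constant along each of them.

**Lemma 10.** *Let $f$ be a potential at $u$, on $G_0$ or on $G_0$ with pendant paths attached. Suppose that $\operatorname{vol}\{f>r^{2-\delta}\}\lesssim r^\delta$ for all $r$, and that $\mathcal E(f,\psi_n)\ge1/2$. Then $f\gtrsim n^{2-\delta}$ on $\gtrsim n^\delta$ vertices of $A_n$.*

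*Proof.* The sum of $|\nabla f|$ over the edges inside $A_n$ is at least $n/2$. We split the range of $f$ and apply Lemma 1(b) to each part.

The levels below $\epsilon n^{2-\delta}$ contribute $\lesssim\sqrt\epsilon\,n$. The levels between $r^{2-\delta}$ and $(r/2)^{2-\delta}$ contribute $\lesssim r$, so all levels above $(\epsilon n)^{2-\delta}$ contribute $\lesssim\epsilon n$. For a small constant $\epsilon$, the remaining levels contribute at least $n/4$. If $N$ vertices of $A_n$ have $f>\epsilon n^{2-\delta}$, this gives $n\lesssim\sqrt{N(\epsilon n)^{2-\delta}}$. ∎

### 6.2 Attaching the traps

Let $n$ range over the sufficiently large powers of $4$, and put $a_n=\lceil n^{1/(\delta-1)}\rceil$. Since $\mathcal E(\Gamma,\psi_n)=1$, Lemma 10 gives $\gtrsim n^\delta$ vertices of $A_n$ with $\Gamma\gtrsim n^{2-\delta}$.

For a small constant $\epsilon'$, at least half of them have $J$-coordinate at distance at least $\epsilon'n$ from $o$. The links near such a coordinate have length $\asymp a_n$, so the ball of radius $4a_n$ about such a vertex has $\lesssim a_n^2$ vertices. We can therefore choose greedily a set $Y_n$ of $\asymp n^\delta/a_n^2$ of these vertices, at mutual distances greater than $4a_n$.

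At each vertex of $Y_n$ attach a *short* pendant path of $a_n^2$ vertices. At one vertex of $Y_n$ attach also a *long* pendant path of $\lceil n^{\delta/(\delta-1)}\rceil$ vertices. Call the resulting graph $G$.

*Proof (Theorem 4).* We first verify (2). Let $S$ be anchored in $G$. Then $S_0=S\cap G_0$ is anchored in $G_0$, with boundary size $B\le|\partial S|$ there. By Lemma 9, $|S_0|\lesssim B^{\delta/(\delta-1)}$, and $S$ meets only pendant paths with $n\le2B$. So the long paths it meets have $\lesssim B^{\delta/(\delta-1)}$ vertices in total.

Let $y\in Y_n\cap S_0$, and follow a path in $S_0$ from $y$ until it first reaches distance $a_n$ from $y$. One of the two coordinates takes at least $a_n/2$ values on this path. From one vertex with each of these values, draw a simple path of $a_n$ edges that changes only the other coordinate.

These paths are disjoint and lie in the ball of radius $2a_n$ about $y$. Each of them either lies in $S_0$ or contains a boundary edge. So $a_n^2/2$ is at most the number of vertices of $S_0$ in the ball plus $a_n$ times the number of boundary edges in it. All these balls are disjoint. Hence the short paths meeting $S$ have $\lesssim|S_0|+B^{1/(\delta-1)}B$ vertices in total, and (2) follows.

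*The exponent $\gamma_1$.* Take $T=n^2$, and let $X$ be the ball of radius $2n$ in $G_0$ together with its pendant paths. Then $\operatorname{vol}(X)\lesssim n^\delta$. On $G$ we have $\mathcal E(g,\psi_n)=1-\langle g,\psi_n\rangle/T$. So either $\langle g,\psi_n\rangle\ge T/2$, or Lemma 10 applies to $g$. In both cases
$$\int_0^\infty e^{-s/T}\rho_{s,u}(X)\,ds=\langle g,\chi_X\rangle\gtrsim T.$$
Thus $\rho_{s,u}(X)\gtrsim1$ for some $s\gtrsim T$, and Hölder's inequality gives $\|h_s\|_p\gtrsim T^{-\gamma_1}$. Since $\|h_t\|_p$ is nonincreasing, it follows that $\|h_t\|_p\gtrsim t^{-\gamma_1}$ for all $t\ge1$.

*The exponents $\gamma_2$ and $\gamma_3$.* Suppose that $\gamma<\gamma_1$. Then $p>\delta/(\delta-2)$ and $\gamma>1$. Pendant paths carry no current, so the Green function of $G$ is $\Gamma$, extended to be constant along each of them.

A walk started in the far half of a pendant path of length $L$ stays on the path until time $L^2$ with probability bounded below. Hence, for a path attached at $Y_n$ and $t\le L^2$, we have $H_t\Gamma\gtrsim n^{2-\delta}$ on its far half.

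The first long path of length at least $\sqrt t$ has $n\asymp t^{(\delta-1)/(2\delta)}$. It gives
$$\|H_t\Gamma\|_p\gtrsim n^{2-\delta}t^{1/(2p)}\asymp t^{1-\gamma_2}.$$
The first short paths of length at least $\sqrt t$ have $n\asymp t^{(\delta-1)/4}$ and total volume $\asymp n^\delta$. When $\delta<3$ they give
$$\|H_t\Gamma\|_p\gtrsim n^{2-\delta+\delta/p}\asymp t^{1-\gamma_3}.$$
Therefore
$$\int_t^\infty\|h_s\|_p\,ds\ge\|H_t\Gamma\|_p\ge c_0t^{1-\gamma}$$
for a constant $c_0>0$. By Theorem 3 and $\gamma>1$, there is a constant $C_1$ for which the integral beyond $C_1t$ is at most $c_0t^{1-\gamma}/2$. Monotonicity now gives $C_1t\,\|h_t\|_p\ge c_0t^{1-\gamma}/2$, as required. ∎

*Remark 4.* In this graph $\max_vh_t(v)/h_t(u)\gtrsim t^{(\delta-2)/(2\delta)}$. So at every sufficiently large time the seed is outranked by a factor polynomial in $t$, and the first sets of a heat kernel sweep do not contain it.

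## References

1. D. Aldous, Some inequalities for reversible Markov chains, *J. London Math. Soc.* 25 (1982).
2. R. Andersen, F. Chung and K. Lang, Local graph partitioning using PageRank vectors, *FOCS* (2006).
3. S. Andres, X. Chen, M. Slowik and K. Yin, Anchored Nash inequalities and heat kernel bounds for a class of random conductance models with long-range jumps, arXiv:2607.14718.
4. R. Basu, J. Hermon and Y. Peres, Characterization of cutoff for reversible Markov chains, *Ann. Probab.* 45 (2017).
5. I. Benjamini and G. Kozma, A resistance bound via an isoperimetric inequality, *Combinatorica* 25 (2005).
6. I. Benjamini, R. Lyons and O. Schramm, Percolation perturbations in potential theory and random walks, in *Random Walks and Discrete Potential Theory*, Cambridge University Press (1999).
7. N. Berger, M. Biskup, C. Hoffman and G. Kozma, Anomalous heat-kernel decay for random walk among bounded random conductances, *Ann. Inst. H. Poincaré Probab. Statist.* 44 (2008).
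8. F. Chung, The heat kernel as the pagerank of a graph, *Proc. Natl. Acad. Sci. USA* 104 (2007).
9. F. Chung, A local graph partitioning algorithm using heat kernel pagerank, *Internet Math.* 6 (2009).
10. F. Chung and O. Simpson, Computing heat kernel pagerank and a local clustering algorithm, arXiv:1503.03155.
11. T. Delmotte and C. Rau, Exit time for anchored expansion, *Ann. Fac. Sci. Toulouse Math.* 24 (2015).
12. S. Diskin, L. Lichev, R. R. Radhakrishnan, B. Sudakov and L. Verhoeven, Anchored isoperimetry in percolation, arXiv:2610.38941.
13. N. Fountoulakis and B. Reed, Faster mixing and small bottlenecks, *Probab. Theory Related Fields* 137 (2007).
14. L. Lovász and R. Kannan, Faster mixing via average conductance, *STOC* (1999).
15. R. Lyons, B. Morris and O. Schramm, Ends in uniform spanning forests, *Electron. J. Probab.* 13 (2008).
16. B. Morris and Y. Peres, Evolving sets, mixing and heat kernel bounds, *Probab. Theory Related Fields* 133 (2005).
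17. J.-C. Mourrat and F. Otto, Anchored Nash inequalities and heat kernel bounds for static and dynamic degenerate environments, *J. Funct. Anal.* 270 (2016).
18. S. Oveis Gharan and L. Trevisan, Approximating the expansion profile and almost optimal local graph clustering, *FOCS* (2012).
19. G. Pete, A note on percolation on $\mathbb Z^d$: isoperimetric profile via exponential cluster repulsion, *Electron. Commun. Probab.* 13 (2008).
20. E. M. Stein, *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*, Princeton University Press (1970).
21. C. Thomassen, Isoperimetric inequalities and transient random walks on graphs, *Ann. Probab.* 20 (1992).
22. N. Varopoulos, Isoperimetric inequalities and Markov chains, *J. Funct. Anal.* 63 (1985).
23. B. Virág, Anchored expansion and random walk, *Geom. Funct. Anal.* 10 (2000).
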